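# Momentum Thresholds of Heavy-Ball Q-Value Iteration: Above the Joint Spectral Radius, Below Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much momentum heavy-ball Q-value iteration (QVI) can use if it must converge on every finite Markov decision process (MDP) and for every discount factor. For a step-size $\alpha\in(0,1)$, the joint spectral radius (JSR) test allows momentum up to $(1-\sqrt\alpha)^2$, and the fixed-policy eigenvalue test allows up to $(2+\alpha-\sqrt{\alpha^2+8\alpha})/2$. We prove that neither test is exact for any such $\alpha$. Slightly below the second value, we construct MDPs on which the iteration fails to converge although momentum accelerates the evaluation of every policy. On an interval extending strictly beyond the first value, we prove convergence on every MDP, using the convexity of the Bellman operator. The two bounds show that the admissible momentum has order $1-\alpha$, so the JSR test loses an unbounded factor as $\alpha\to1$. The exact threshold remains open.

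## 1 Introduction

Heavy-ball QVI adds a multiple of the previous displacement to a relaxed Bellman step:
$$
Q_{k+1}=Q_k+\alpha(F(Q_k)-Q_k)+\eta(Q_k-Q_{k-1}). \tag{1.1}
$$
Here $F$ is the Bellman optimality operator with discount factor $\gamma$, the step-size is $\alpha\in(0,1]$, and the momentum is $\eta\in[0,1)$. Lee (2026a) writes the error of (1.1) as a switched linear system (SLS) and bounds its rate by the JSR. That analysis proves convergence on every MDP for $\eta<\alpha(1-\gamma)/2$. Under a spectral gap assumption, it also proves acceleration for $\eta$ below an MDP-dependent threshold.

How far can these momentum ranges be extended? The JSR allows arbitrary switching, whereas the switching in (1.1) is generated by a fixed convex map. The JSR may therefore be pessimistic. The eigenvalues of individual policies ignore switching and may be optimistic. To compare both tests with the iteration itself, we call $(\alpha,\eta)$ *universally convergent* if $Q_k\to Q^\star$ for every finite MDP, every $\gamma\in(0,1)$, and every initial pair. The two tests give the thresholds
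$$
\eta_{\rm JSR}(\alpha)=(1-\sqrt\alpha)^2,\qquad
\eta_{\rm PE}(\alpha)=\frac{2+\alpha-\sqrt{\alpha^2+8\alpha}}{2}.
$$

We prove that, for every $\alpha\in(0,1)$, there are numbers $\eta_-(\alpha)$ and $\eta_+(\alpha)$ with
$$
\eta_{\rm JSR}<\eta_-\le\eta_+<\eta_{\rm PE}<1-\alpha,
\qquad \eta_-\ge c\,(1-\alpha), \tag{1.2}
$$
where $c>0$ is an absolute constant, such that the following statements hold.

- **No $\eta>\eta_+$ is universally convergent** (Theorem 5.1). For $\eta\le\eta_{\rm PE}$, the counterexample satisfies Lee's gap assumption and starts from $Q_{-1}=Q_0$. Every fixed policy in it is stable and accelerated.
- **Every $\eta<\eta_-$ is universally convergent** (Theorem 6.1). If also $\eta>0$ and $\gamma$ is close to one, the asymptotic rate on every MDP is strictly better than the worst-case rate of QVI with the same step-size. This needs no gap assumption and holds even when the JSR exceeds one.

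We do not compute $\eta_\pm$ or $c$, and the margins supplied by the proofs are small. For $\alpha=1$, Section 7 gives a separation from the JSR with explicit constants.

## 2 Related Work

The closest work is Lee (2026a), whose setting and notation we adopt. Lee (2026b) extends the JSR analysis to a corrected Q-learning recursion. Farahmand and Ghavamzadeh (2021) and Goyal and Grand-Clément (2023) analyze momentum for policy evaluation through eigenvalues. The latter also relate the control problem to a JSR and exhibit an unstable cyclic chain for their accelerated scheme. Akian et al. (2022) characterize the spectra on which Nesterov-type schemes accelerate, and note that these conditions have no known nonlinear analogue for control. Cortild and Peypouquet (2025) compare inertial convergence conditions in Hilbert space with rotations. The obstructions in these studies come from a single linear map. Our counterexample uses parameters at which no Markov chain is unstable.

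Heavy-ball cycles are known in smooth convex optimization (Lessard et al., 2016; Goujaud et al., 2025), where Pasechnyuk-Vilensky and Takáč (2026) give an exact criterion for dimension-uniform linear convergence. Those constructions interpolate gradients, so they do not produce Bellman operators. We share with them the use of cyclic symmetry. The last paper also adds an auxiliary coordinate to start from rest, as we do with auxiliary states.

Several tools come from other areas. Proposition 4.1 is an MDP version of the $\ell_1$ small-gain theorem (Dahleh and Ohta, 1988; Khammash and Pearson, 1991). Our multipliers have the sign pattern of those of Zames and Falb (1968), but we use them in pointwise inequalities instead of quadratic ones. Averaging by convexity is a familiar device for Bellman equations (Krylov, 2000). The continuation argument follows Megretski and Rantzer (1997). The distinction between diffusive and dispersive convolution powers is classical in the stability theory of difference schemes (Thomée, 1965). The new ingredients are the two-wave construction in Section 5 and the invariant multiplier family in Section 6.

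## 3 Preliminaries

The main text gives the constructions and statements. Auxiliary facts are in Appendix A, and the proofs are in Appendix B.

### 3.1 Notation

A *signal* is a sequence $x=(x_k)_{k\in\mathbb Z}$ of vectors or scalars. We write
$$
\|x\|:=\sup_k\|x_k\|_\infty,\qquad \operatorname{top}(x):=\sup_{k,i}x_k(i).
$$
A *kernel* is a real, absolutely summable series $g=\sum_{j\in\mathbb Z}g_jz^j$. It acts on bounded signals by $(gx)_k=\sum_jg_jx_{k-j}$. We put $\|g\|_1:=\sum_j|g_j|$ and $\|g\|_{\mathbb T}:=\max_{|z|=1}|g(z)|$. The positive and negative parts of a real number $t$ are $t^\pm:=\max\{\pm t,0\}$. The imaginary unit is $\mathrm i$, and $\operatorname{co}$ denotes the convex hull.

### 3.2 Discounted MDPs and the Heavy-Ball SLS

A finite MDP has transition matrix $P$, expected reward $R$, and $n$ state-action pairs. Its Bellman operator is $F(Q)=R+\gamma PV_Q$, where $V_Q(s)=\max_aQ(s,a)$, and its fixed point is $Q^\star$. For a stochastic policy $\mu$, let $(\Pi^\mu Q)(s)=\sum_a\mu(a\mid s)Q(s,a)$. Set
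$$
b:=1-\alpha+\eta,\qquad
A_\mu^{\rm HB}:=\begin{bmatrix}bI+\alpha\gamma P\Pi^\mu&-\eta I\\ I&0\end{bmatrix},\qquad
C_\eta^-:=\begin{bmatrix}b+\alpha\gamma&-\eta\\1&0\end{bmatrix}.
$$
The family $\mathcal A^{\rm HB}$ consists of the modes of the deterministic policies. Its JSR $\rho(\mathcal A^{\rm HB})$ is the largest exponential growth rate of their products. Allowing stochastic policies does not change this value (Lee, 2026a).

We use the following results of Lee (2026a). QVI without momentum has JSR $\rho(\mathcal A^{\rm QVI})=1-\alpha(1-\gamma)$. Errors proportional to the all-ones vector $\mathbf 1$ evolve under (1.1) by $C_\eta^-$, and
$$
\rho(C_\eta^-)<\rho(\mathcal A^{\rm QVI})\iff 0<\eta<\rho(\mathcal A^{\rm QVI})^2. \tag{3.1}
$$
For fixed $\eta\in(0,1)$, both sides hold when $\gamma$ is close to one. In this regime the eigenvalues of $C_\eta^-$ are real and tend to $1$ and $\eta$.

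Lee's *gap assumption* is $\rho(\bar{\mathcal A}^{\rm QVI})<\rho(\mathcal A^{\rm QVI})$, where the bar denotes the family induced modulo $\mathbf 1$. We call an MDP *positive* if all its transition probabilities are positive. Positive MDPs satisfy the gap assumption by Lemma A.1.

### 3.3 Feedback Form

**Definition 3.1.** A map $T:\mathbb R^n\to\mathbb R^n$ is *admissible* if it is order-preserving, each of its coordinates is convex, $T(0)=0$, and $T(x+t\mathbf 1)=T(x)+t\mathbf 1$ for all $x$ and $t$.

Admissible maps are nonexpansive in $\|\cdot\|_\infty$. The map $T(x)=P(V_{Q^\star+x}-V_{Q^\star})$ is admissible, and the error $x_k=Q_k-Q^\star$ satisfies
$$
x_{k+1}=bx_k-\eta x_{k-1}+\alpha\gamma T(x_k). \tag{3.2}
$$
Since $1\pm b+\eta>0$ and $\eta<1$, the roots $\lambda_1,\lambda_2$ of $\lambda^2-b\lambda+\eta$ lie in the open unit disk. Hence
$$
H(z):=\frac{\alpha z}{1-bz+\eta z^2}=\sum_{j\ge1}h_jz^j
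$$
has geometrically decaying coefficients, and $H(1)=1$.

Let $d$ solve $d_{k+1}=bd_k-\eta d_{k-1}$ with the same initial pair as $x$, so that $d_k\to0$. After both signals are reset to zero for $k<0$, equation (3.2) becomes
$$
x=\gamma H\,T(x)+d, \tag{3.3}
$$
where $T$ acts at each time separately.

## 4 The Two Spectral Benchmarks

We first determine what the two spectral tests certify. Each is governed by a norm of $H$.

**Proposition 4.1.** If $\gamma\|H\|_1<1$, then $\rho(\mathcal A^{\rm HB})<1$ for every MDP with discount factor $\gamma$. If $\gamma\|H\|_1>1$, then $\rho(\mathcal A^{\rm HB})>1$ for some positive MDP with that discount factor. Moreover, $\|H\|_1=1$ if $\eta\le\eta_{\rm JSR}(\alpha)$, and $\|H\|_1>1$ otherwise.

Thus even an exact computation of the JSR cannot prove universal convergence beyond $\eta_{\rm JSR}$. The next proposition is the standard eigenvalue calculation for a fixed policy.

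**Proposition 4.2.** If $\gamma\|H\|_{\mathbb T}<1$, then $\rho(A_\mu^{\rm HB})<1$ for every stochastic policy of every MDP with discount factor $\gamma$. If $\gamma\|H\|_{\mathbb T}>1$, then (1.1) has an unbounded trajectory on some one-action MDP with that discount factor. Moreover, $\|H\|_{\mathbb T}=1$ if $\eta\le\eta_{\rm PE}(\alpha)$, and $\|H\|_{\mathbb T}>1$ otherwise.

The number $\eta_{\rm PE}$ is the smaller root of $(1-\eta)^2=\alpha(1+\eta)$. The other root exceeds one, and their product is $1-\alpha$. Hence $0<\eta_{\rm PE}<1-\alpha$ for $\alpha\in(0,1)$.

## 5 Nonconvergence Below the Policy-Evaluation Threshold

At $\eta=\eta_{\rm PE}$, high powers of $H$ change the relative phases of slow oscillations while barely damping them. We combine these phase changes with two maximizations. The first creates a second harmonic, and the second uses it to amplify the first harmonic.

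The limiting phase changes are described by
$$
\mathcal K:=\operatorname{co}\Big\{\big(e^{-\mathrm i(my+m^3\tau)}\big)_{m=1}^4:\ y,\tau\in\mathbb R\Big\}\subset\mathbb C^4 .
$$
A vector $\zeta\in\mathbb C^4$ acts on a real trigonometric polynomial $f(t)=\hat f_0+\operatorname{Re}\sum_{m=1}^4\hat f_me^{\mathrm imt}$ by
$$
(\zeta\cdot f)(t):=\operatorname{Re}\sum_{m=1}^4\zeta_m\hat f_me^{\mathrm imt}.
$$
The next lemma gives two waves that regenerate each other using only interior points of $\mathcal K$.

**Lemma 5.1.** There are real trigonometric polynomials $f_1,f_2$ of degree at most four, with $f_1(0)\ne f_1(\pi)$, points $\zeta_p^\pm\in\operatorname{int}\mathcal K$, and constants $D_p>0$ such that, for $p=1,2$ and all $t$,
$$
f_p(t)=\max_{|\sigma|\le1}\Big\{\Big(\big[\tfrac{1+\sigma}2\zeta_p^++\tfrac{1-\sigma}2\zeta_p^-\big]\cdot f_{3-p}\Big)(t)-D_p\sigma^2\Big\}. \tag{5.1}
$$

Interior points leave room for a discount factor below one and for momentum below $\eta_{\rm PE}$.

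**Lemma 5.2.** Fix $\alpha\in(0,1)$ and a finite set $\mathcal F\subset\operatorname{int}\mathcal K$. There are an even integer $N$ and numbers $\gamma_0\in(0,1)$ and $\eta_+\in(0,\eta_{\rm PE})$ with the following property. For every $\eta\in(\eta_+,\eta_{\rm PE}]$ and every $\zeta\in\operatorname{co}\mathcal F$, some finite convex combination $G$ of the kernels $z^l(\gamma_0H)^j$, with $l\in\mathbb Z$ and $j\ge1$, satisfies
$$
G(e^{-2\pi\mathrm im/N})=\zeta_m,\qquad m=1,\dots,4 .
$$

An MDP can carry out each of these operations. A chain of states produces powers of $\gamma_0H$, and cyclic copies of the states produce shifts. Random transitions produce convex combinations, and actions produce the maximum.

**Theorem 5.1.** For every $\alpha\in(0,1)$ there is $\eta_+\in(0,\eta_{\rm PE}(\alpha))$ with the following property. For every $\eta\in(\eta_+,\eta_{\rm PE}]$ and every $\gamma$ sufficiently close to one, there is a finite positive MDP with discount factor $\gamma$ such that:

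1. every stochastic policy $\mu$ satisfies $\rho(A_\mu^{\rm HB})=\rho(C_\eta^-)<\rho(\mathcal A^{\rm QVI})<1$;
2. heavy-ball QVI fails to converge from some initial pair with $Q_{-1}=Q_0$.

Together with Proposition 4.2, this shows that $(\alpha,\eta)$ is not universally convergent for any $\eta\in(\eta_+,1)$.

## 6 A Convergence Certificate Beyond the JSR

We now use two properties that the SLS discards: $T$ is convex, and it is the same map at every iteration.

**Definition 6.1.** A *multiplier* is a kernel $g$ with $g(1)=0$ and $g_j\le0$ for all $j\ne0$.

**Lemma 6.1.** For every admissible $T$, multiplier $g$, and bounded signal $x$,
$$
\operatorname{top}(g\,T(x))\le\operatorname{top}(gx).
$$

We seek a family of multipliers that is compatible with $H$ even when $H$ has negative coefficients. The family is built around
$$
g^\circ:=1-\frac3{\pi^2}\sum_{j\ne0}\frac{z^j}{j^2},
$$
whose slowly decaying negative tails can absorb small errors of either sign. The size of these errors is measured through the expansion
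$$
H(z)=z\exp\Big(\sum_{m\ge1}\ell_m(z^m-1)\Big),\qquad
\ell_m:=\frac{\lambda_1^m+\lambda_2^m}{m},\qquad \ell_1=b. \tag{6.1}
$$

**Lemma 6.2.** There is an absolute constant $c_0>0$ with the following property. Suppose that $\alpha\in(0,1)$ and
$$
\sum_{m\ge2}m^6\ell_m^-<c_0\,b. \tag{6.2}
$$
Then there is a set $\mathcal G$ of multipliers, bounded in $\|\cdot\|_1$ and containing $g^\circ$, such that for every $g\in\mathcal G$ the kernel $Hg$ is a countable convex combination of kernels $z^lg'$ with $l\in\mathbb Z$ and $g'\in\mathcal G$.

These two lemmas give the certificate.

**Proposition 6.1.** If $\alpha\in(0,1)$ and (6.2) holds, then every solution of (3.2) tends to zero, for every $n$, every admissible $T$, and every $\gamma\in(0,1)$.

The left side of (6.2) vanishes for $\eta\le\eta_{\rm JSR}$. Unlike the condition $\|H\|_1=1$, however, (6.2) is an open condition.

**Theorem 6.1.** There is an absolute constant $c>0$ such that, for every $\alpha\in(0,1)$, there is a number $\eta_->\eta_{\rm JSR}(\alpha)$ with $\eta_-\ge c(1-\alpha)$ and the following properties.

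1. Every pair $(\alpha,\eta)$ with $0\le\eta<\eta_-$ is universally convergent.
2. If $0<\eta<\eta_-$, there is $\gamma_1(\alpha,\eta)<1$ such that, for every finite MDP with $\gamma\in(\gamma_1,1)$ and every initial pair,
$$
\limsup_{k\to\infty}\|Q_k-Q^\star\|_\infty^{1/k}\le\rho(C_\eta^-)<\rho(\mathcal A^{\rm QVI}).
$$
The first inequality is an equality for $Q_{-1}=Q_0=Q^\star+\mathbf 1$.

Theorems 5.1 and 6.1 give (1.2). Now take $\eta\in(\eta_{\rm JSR},\eta_-)$ and $\gamma$ close to one. Proposition 4.1 provides a positive MDP whose JSR exceeds one. On that MDP, for every choice of rewards, every heavy-ball trajectory converges at the accelerated rate. The JSR is thus an upper bound on the worst-case rate that can even lie on the wrong side of one.

As in Lee (2026a), acceleration is measured against QVI with the same step-size. We do not claim an improvement over the rate $\gamma$ of unrelaxed QVI.

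## 7 Example: Unit Step-Size

For $\alpha=1$, both spectral thresholds vanish, so a momentum that works on all MDPs must shrink with $1-\gamma$. The sufficient condition in Lee (2026a, Proposition A.1) reads $\eta<(1-\gamma)/2$.

**Proposition 7.1.** Let $\alpha=1$ and $\eta=t(1-\gamma)$ with $t>0$ fixed. For all $\gamma$ sufficiently close to one:

1. if $t>1/2$, some positive MDP has $\rho(\mathcal A^{\rm HB})>1$;
2. if $t<1/\sqrt2$, heavy-ball QVI converges on every finite MDP from every initial pair;
3. if $t>8/9$, it has an unbounded trajectory on some finite MDP.

Lee's constant $1/2$ is therefore optimal for the JSR. For the iteration itself, it can be replaced by any constant below $1/\sqrt2$ and by none above $8/9$.

## 8 Conclusion

For every step-size in $(0,1)$, universal convergence of heavy-ball QVI extends strictly beyond the JSR threshold and ends strictly before the policy-evaluation threshold. The admissible momentum has order $1-\alpha$, whereas the JSR certifies only order $(1-\alpha)^2$. It remains to locate the boundary exactly and to decide whether the universally convergent momenta form an interval.

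# Appendix

## A Auxiliary Facts

### A.1 Positive MDPs

**Lemma A.1.** Suppose that every state-action pair moves to a uniformly random state with probability at least $\epsilon>0$. Then every $P\Pi^\mu$ contracts the seminorm $\max x-\min x$ by the factor $1-\epsilon$. In particular, the gap assumption holds, and all eigenvalues of $P\Pi^\mu$ on $\mathbb R^n/\mathbb R\mathbf 1$ have modulus at most $1-\epsilon$.

*Proof.* The vector $P\Pi^\mu x$ is a multiple of $\mathbf 1$ plus $1-\epsilon$ times a stochastic matrix applied to $x$. The seminorm is a norm on the quotient. This gives the eigenvalue bound and $\rho(\bar{\mathcal A}^{\rm QVI})\le1-\alpha+\alpha\gamma(1-\epsilon)$. ∎

### A.2 Starting from Rest

**Lemma A.2.** Let $0<\eta\le1-\alpha$. Let $(Q_k)_{k\ge-1}$ be a trajectory of (1.1) on an MDP with discount factor $\gamma_0$ and at least two actions. For every $\gamma\in(\gamma_0,1)$, there is an MDP with additional states and discount factor $\gamma$ such that:

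1. every pair moves to a uniformly random state with probability at least $(\gamma-\gamma_0)/(2\gamma)$;
2. some trajectory with $\tilde Q_{-1}=\tilde Q_0$ agrees with $Q_k$ on the original pairs, up to a multiple of $\mathbf 1$, for each $k\ge0$.

*Proof.* Let $y_{-1}=y_0=1$ and $y_{k+1}=by_k-\eta y_{k-1}$. We first show that $\bar y:=\sup_{k\ge1}y_k<1$. Induction gives $y_k^2-y_{k+1}y_{k-1}=\alpha\eta^k$. Suppose that $\bar y\ge1$. Since $y_k\to0$, the supremum is attained at some $k\ge1$. Write $y_{k-1}=\bar y(1-u)$ and $y_{k+1}=\bar y(1-v)$ with $u,v\ge0$. The recursion gives $v+\eta u=\alpha$, so $1-v\ge1-\alpha\ge\eta$. Then
$$
\alpha\eta^k=\bar y^2\big(v+u(1-v)\big)\ge v+\eta u=\alpha,
$$
which is impossible.

Put $\epsilon=(\gamma-\gamma_0)/2$, and add a state $o_\iota$ for each original pair $\iota$. The pair $\iota$ keeps its reward and follows its original transition law with probability $\gamma_0/\gamma$. It moves to $o_\iota$ with probability $\epsilon/\gamma$, and to a uniformly random state with probability $\epsilon/\gamma$. Its initial value is $Q_0(\iota)$.

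At $o_\iota$, every action leads to a uniformly random state. One action $a_0$ has reward and initial value zero. The others have reward $-K_\iota\bar y$ and initial value $K_\iota(1-\bar y)$. Choose $K_\iota\ge0$ so that
$$
\alpha\epsilon(1-\bar y)K_\iota-\eta(Q_0-Q_{-1})(\iota)
$$
does not depend on $\iota$.

The sequence $\tilde Q_k(o_\iota,a_0)$ is the same for all $\iota$. For $a\ne a_0$, subtracting the two recursions gives
$$
\tilde Q_k(o_\iota,a)-\tilde Q_k(o_\iota,a_0)=K_\iota(y_k-\bar y).
$$
Hence, up to a term independent of $\iota$, the value $V_{\tilde Q_k}(o_\iota)$ equals $K_\iota(1-\bar y)$ for $k=0$ and zero for $k\ge1$. Modulo $\mathbf 1$, the new states therefore add exactly the missing momentum $\eta(Q_0-Q_{-1})$ in the first step, and nothing later. The original operator satisfies $F(Q+t\mathbf 1)=F(Q)+\gamma_0t\mathbf 1$, so the claim follows by induction. ∎

### A.3 From Increments to Convergence

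**Lemma A.3.** Let $T$ be admissible and $\gamma\in(0,1)$. Suppose that for every $\delta>0$ there is a constant $C$ such that all bounded signals $x,d$ with
$$
x=\tau H\,T(x)+d,\qquad 0\le\tau\le\gamma, \tag{A.1}
$$
satisfy $\|(1-z)x\|\le\delta\|x\|+C\|d\|$. Then every solution of (3.2) tends to zero.

*Proof.* Let $\kappa=\sum_jj|h_j|$. Since $H(1)=1$ and $T$ is nonexpansive, we have $\|HT(x)-T(x)\|\le\kappa\|(1-z)x\|$. Hence
$$
\|x\|\le\gamma\|x\|+\kappa\|(1-z)x\|+\|d\|.
$$
Taking $\delta=(1-\gamma)/(2\kappa)$ gives a constant $C'$ such that
$$
\|x\|\le C'\|d\|\quad\text{for every bounded solution of (A.1).} \tag{A.2}
$$

We next remove the boundedness assumption. Call a signal causal if it vanishes for $k<0$. Since $H$ contains only positive powers of $z$, each causal $d$ determines a unique causal solution of (A.1). Call $\tau$ *good* if this solution is bounded whenever $d$ is bounded. The value $0$ is good.

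Suppose that $\tau$ is good, $\tau\le\tau'\le\gamma$, and $(\tau'-\tau)\|H\|_1C'\le1/2$. Let $x$ be the causal solution for $(\tau',d)$, with $d$ bounded, and fix $k_0$. Let $d'$ equal $d+(\tau'-\tau)HT(x)$ up to time $k_0$, and zero afterwards. The causal solution for $(\tau,d')$ is bounded and agrees with $x$ up to time $k_0$. By (A.2),
$$
\max_{k\le k_0}\|x_k\|_\infty\le C'\|d\|+\tfrac12\max_{k\le k_0}\|x_k\|_\infty .
$$
Thus $\tau'$ is good. After finitely many steps, $\gamma$ is good.

By (3.3), every solution of (3.2) is therefore bounded. If it did not tend to zero, a sequence of its forward shifts would converge pointwise to a nonzero bounded signal. Since $d_k\to0$, dominated convergence shows that this limit solves (A.1) with $\tau=\gamma$ and $d=0$. This contradicts (A.2). ∎

### A.4 A One-Sided Increment Bound

**Lemma A.4.** For every $\delta>0$ there is $C_\delta$ such that every bounded signal satisfies
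$$
\|(1-z)x\|\le\delta\|x\|+C_\delta\,(\operatorname{top}(g^\circ x))^+ .
$$

*Proof.* It suffices to treat scalar signals. If the claim fails, scaling and shifting give signals $x^{(m)}$ with
$$
\|x^{(m)}\|=1,\qquad |x^{(m)}_1-x^{(m)}_0|>\delta,\qquad \operatorname{top}(g^\circ x^{(m)})\le2/m.
$$
A pointwise subsequential limit $x$ is bounded and nonconstant, and $g^\circ x\le0$. Thus $x$ is subharmonic for the irreducible random walk on $\mathbb Z$ with step probabilities $3/(\pi^2j^2)$, $j\ne0$.

By the criterion of Chung and Fuchs (1951), a symmetric walk on $\mathbb Z$ with characteristic function $\varphi$ is recurrent if $\int_{-\pi}^\pi(1-\varphi)^{-1}\,d\theta=\infty$. Here $1-\varphi(\theta)=3|\theta|/\pi-3\theta^2/(2\pi^2)$, so the walk is recurrent. Along the walk, $x$ is a bounded submartingale and converges almost surely. The walk visits both $0$ and $1$ infinitely often, so $x_0=x_1$. This is a contradiction. ∎

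## B Proofs of Main Results

### B.1 Proof of Proposition 4.1

Suppose that $\gamma\|H\|_1<1$. Choose $r\in(\max_i|\lambda_i|,1)$ with $\gamma\sum_j|h_j|r^{-j}<1$. As in (3.3), every SLS trajectory satisfies
$$
\|x_k\|_\infty\le\gamma\sum_{j=1}^k|h_j|\,\|x_{k-j}\|_\infty+\|d_k\|_\infty .
$$
Induction gives $\|x_k\|_\infty\le Cr^k$, uniformly over switching sequences and initial pairs of norm one. Hence $\rho(\mathcal A^{\rm HB})\le r$.

Suppose that $\gamma\|H\|_1>1$. Choose $r>1$, $N$, and $\epsilon\in(0,1)$ such that
$$
(1-\epsilon)\gamma\Big(\sum_{j\le N}|h_j|r^{-j}-\sum_{j>N}|h_j|r^{-j}\Big)\ge1 .
$$
Choose signs $w_k\in\{\pm1\}$ with $w_{k+N}=-w_k$ and $h_jw_{-j}=|h_j|$ for $1\le j\le N$. Put $u_k=(1-\epsilon)\gamma\sum_jh_jr^{-j}w_{k-j}$. Then $u_0\ge1$ and $u_N\le-1$.

Take $\mathbb Z_{2N}$ as both the state set and the action set. Action $a$ leads to state $a$ with probability $1-\epsilon$, and to a uniformly random state otherwise. Let $x_k(s,a)=r^ku_{k+a}$. For each $k$, there is a stochastic policy $\mu_k$ with $\sum_a\mu_k(a\mid s)u_{k+a}=w_{k+s}$ for all $s$. Since $w$ has mean zero,
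$$
(P\Pi^{\mu_k}x_k)(s,a)=(1-\epsilon)r^kw_{k+a}.
$$
The definition of $u$ now gives $x_{k+1}=bx_k-\eta x_{k-1}+\alpha\gamma P\Pi^{\mu_k}x_k$. Hence $\rho(\mathcal A^{\rm HB})\ge r>1$.

Finally, $H(1)=1$, so $\|H\|_1\ge1$, with equality exactly when all $h_j\ge0$. If $b^2\ge4\eta$, both roots are nonnegative, and so are all $h_j$. Otherwise $h_j=\alpha\eta^{(j-1)/2}\sin(j\vartheta)/\sin\vartheta$ for some $\vartheta\in(0,\pi)$, and some $h_j$ is negative. The condition $b^2\ge4\eta$ is equivalent to $\sqrt\alpha+\sqrt\eta\le1$. ∎

### B.2 Proof of Proposition 4.2

The eigenvalues of $A_\mu^{\rm HB}$ are the roots of
$$
\lambda^2-(b+\alpha\gamma\omega)\lambda+\eta=0, \tag{B.1}
$$
where $\omega$ ranges over the eigenvalues of $P\Pi^\mu$. For $|\lambda|\ge1$, this equation reads $\gamma\omega H(1/\lambda)=1$. The maximum principle excludes it when $\gamma\|H\|_{\mathbb T}<1$.

If $\gamma\|H\|_{\mathbb T}>1$, the equation holds for some $|\lambda|>1$ and $|\omega|<1$. For large $N$, this $\omega$ is a convex combination of $N$th roots of unity. It is therefore an eigenvalue of a circulant stochastic matrix, which defines the required one-action MDP.

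For the last assertion, compute
$$
\frac1{H(e^{\mathrm i\theta})}=1-\frac{1+\eta}\alpha(1-\cos\theta)-\mathrm i\,\frac{1-\eta}\alpha\sin\theta . \tag{B.2}
$$
With $v=1-\cos\theta\in[0,2]$, this gives
$$
\alpha^2|H(e^{\mathrm i\theta})|^{-2}=\alpha^2+2v\big[(1-\eta)^2-\alpha(1+\eta)\big]+4\eta v^2 . \tag{B.3}
$$
Thus $\|H\|_{\mathbb T}=1$ exactly when the bracket is nonnegative, that is, when $\eta\le\eta_{\rm PE}$. ∎

### B.3 Proof of Lemma 5.1

The compact convex set $\mathcal K$ has three properties.

(a) It contains $(\omega,0,0,0)$ whenever $|\omega|=1$. To see this, fix $y+\tau$ and average the generators over $\tau\in[0,2\pi]$.

(b) Whenever $|\omega_1|=|\omega_2|=1$, it contains a point whose first two coordinates are $\omega_1,\omega_2$. Indeed, $(y,\tau)\mapsto(y+\tau,2y+8\tau)$ maps onto $\mathbb R^2$.

(c) The origin is an interior point, and hence $\beta\mathcal K\subset\operatorname{int}\mathcal K$ for $0<\beta<1$. Otherwise, some nonzero real linear functional would be nonnegative on all generators. Its value on them is a nonzero trigonometric polynomial in $(y,\tau)$ with mean zero, because the frequencies $\pm(m,m^3)$ are distinct and nonzero. Such a polynomial takes negative values.

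Let $\delta=1/50$, $w_1=\sqrt{1-16\delta^2}$, and $w_2=\sqrt{1-17\delta^2}$. Since $w_2^2=0.9932>(1-\delta/4)^2$, we have
$$
\beta:=(w_2+\delta/4)^{-1/2}<1.
$$
Put $\phi(t)=\sin t+\sin2t$, and define
$$
\begin{aligned}
f_1(t)&:=w_1\cos t+2\delta\sin^2t
=\max_{|\sigma|\le1}\{w_1\cos t+4\delta\sigma\sin t-2\delta\sigma^2\},\\
f_2(t)&:=\beta\big(w_2\cos t+\tfrac\delta4\phi(t)^2\big)
=\beta\max_{|\sigma|\le1}\{w_2\cos t+\delta\sigma\phi(t)-\delta\sigma^2\}.
\end{aligned}
$$
The maxima are attained at $\sigma=\sin t$ and $\sigma=\phi(t)/2$, respectively. Also $f_1(0)=w_1=-f_1(\pi)$.

Since $2\sin t\sin2t=\cos t-\cos3t$, the first harmonic of $f_2$ is $\beta(w_2+\delta/4)\cos t=\beta^{-1}\cos t$. The functions $w_1\cos t\pm4\delta\sin t$ have amplitude one. By (a), they equal $\zeta_1^\pm\cdot f_2$ for some $\zeta_1^\pm\in\beta\mathcal K$.

The two harmonics of $f_1=\delta+w_1\cos t-\delta\cos2t$ have amplitudes $w_1$ and $\delta$. Those of $\beta(w_2\cos t\pm\delta\phi(t))$ have amplitudes $\beta\sqrt{w_2^2+\delta^2}=\beta w_1$ and $\beta\delta$. By (b), these two functions equal $\zeta_2^\pm\cdot f_1$ for some $\zeta_2^\pm\in\beta\mathcal K$.

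All four points are interior by (c), and (5.1) holds with $D_1=2\delta$ and $D_2=\beta\delta$. ∎

### B.4 Proof of Lemma 5.2

Choose finitely many generators of $\mathcal K$ whose convex hull contains $\mathcal F$ in its interior. The hull still contains $\mathcal F$ after a sufficiently small perturbation of these generators. It therefore suffices to approximate each of them by the four values of a kernel $z^l(\gamma_0H)^j$.

First take $\eta=\eta_{\rm PE}$ and $\gamma_0=1$. Put $\nu=(1-\eta)/\alpha$, so that $\nu^2=(1+\eta)/\alpha>1$. By (B.2),
$$
1/H(e^{\mathrm i\theta})=1-\nu^2(1-\cos\theta)-\mathrm i\nu\sin\theta.
$$
Taylor expansion gives
$$
H(e^{\mathrm i\theta})=\exp\big(\mathrm i\nu\theta+\mathrm i\kappa\theta^3+O(\theta^4)\big),\qquad \kappa=(\nu^3-\nu)/6>0 .
$$
Consider a generator with parameters $(y,\tau)$, where we may assume $\tau\in(0,2\pi]$. Let $\theta=2\pi/N$ and $j=\lceil\tau/(\kappa\theta^3)\rceil$. Choose $l\in\mathbb Z$ with $|(l+j\nu)\theta-y|\le\theta$. For $m\le4$, the value of $z^lH^j$ at $z=e^{-\mathrm im\theta}$ is
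$$
\exp\big(-\mathrm im(l+j\nu)\theta-\mathrm im^3j\kappa\theta^3+O(j\theta^4)\big)
=e^{-\mathrm i(my+m^3\tau)}+O(\theta).
$$
Fix a large even $N$ and the corresponding pairs $(l,j)$. These finitely many values are continuous in $(\eta,\gamma_0)$. The approximation therefore persists for some $\gamma_0<1$ and all $\eta$ near $\eta_{\rm PE}$. ∎

### B.5 Proof of Theorem 5.1

Apply Lemma 5.2 to the four points of Lemma 5.1, and fix $\eta\in(\eta_+,\eta_{\rm PE}]$. Define the $N$-periodic signals $v^p_k=f_p(2\pi k/N)$.

For $a\in\mathbb Z_N$, fix a maximizer $\sigma$ in (5.1) at $t=2\pi a/N$. Let $q^{p,a}_k$ be the expression in braces in (5.1) for this $\sigma$, evaluated at $t=2\pi k/N$. Then
$$
v^p_k=\max_{a\in\mathbb Z_N}q_k^{p,a}. \tag{B.4}
$$
By Lemma 5.2, there are an integer $L$, constants $R_{p,a}$, and finitely supported probability weights $c^{p,a}_{l,j}$ with $1\le j\le L$ such that
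$$
q^{p,a}=R_{p,a}+\sum_{l,j}c^{p,a}_{l,j}\,z^l(\gamma_0H)^jv^{3-p}. \tag{B.5}
$$

*The MDP.* The discount factor is $\gamma_0$ and the action set is $\mathbb Z_N$. The states are the triples $(p,j,u)$ with $p\in\{1,2\}$, $0\le j<L$, and $u\in\mathbb Z_N$.

- At $(p,j,u)$ with $j\ge1$, every action has reward zero and leads to $(p,j-1,u)$.
- At $(p,0,u)$, action $a$ has reward $R_{p,a}$. It draws $(l,j)$ with probability $c^{p,a}_{l,j}$ and leads to $(3-p,\,j-1,\,u-l)$.

*The periodic trajectory.* For $k\in\mathbb Z$, set
$$
Q_k((p,0,u),a)=q^{p,a}_{k+u},\qquad
Q_k((p,j,u),a)=\big((\gamma_0H)^jv^p\big)_{k+u}\quad(j\ge1).
$$
By (B.4), $V_{Q_k}(p,j,u)=((\gamma_0H)^jv^p)_{k+u}$ for all $j\ge0$. Together with (B.5) and $H(1)=1$, this gives $Q=HF(Q)$. Multiplying by $1-bz+\eta z^2$ yields (1.1).

The difference
$$
V_{Q_k}(1,0,1)-V_{Q_k}(1,0,0)=v^1_{k+1}-v^1_k
$$
is periodic with mean zero. It is not identically zero, because $N$ is even and $f_1(0)\ne f_1(\pi)$. Hence it does not converge.

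*Positivity and initialization.* Since $\eta<1-\alpha$, Lemma A.2 applies for every $\gamma\in(\gamma_0,1)$. It gives a positive MDP and a trajectory from rest with the same difference. This proves part 2.

*The fixed policies.* In the enlarged MDP, Lemma A.1 shows that every eigenvalue $\omega$ of $P\Pi^\mu$, apart from one eigenvalue $1$, satisfies
$$
|\gamma\omega|\le(\gamma+\gamma_0)/2\le(1+\gamma_0)/2.
$$
Since $\|H\|_{\mathbb T}=1$, the roots of (B.1) lie in the open unit disk for all such values of $\gamma\omega$. By compactness, their moduli are at most some $r_1<1$ independent of $\gamma$ and $\mu$. The eigenvalue $\omega=1$ contributes the spectrum of $C_\eta^-$, whose radius tends to one as $\gamma\to1$. Part 1 now follows from (3.1). ∎

### B.6 Proof of Lemma 6.1

The case $g=0$ is trivial. Otherwise, rescale so that $g=1-\sum_{j\ne0}p_jz^j$, where $p$ is a probability distribution. With $t=\operatorname{top}(gx)$, we have $x_k\le\sum_jp_jx_{k-j}+t\mathbf 1$. Admissibility and Jensen's inequality give
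$$
T(x_k)\le T\Big(\sum_jp_jx_{k-j}\Big)+t\mathbf 1\le\sum_jp_jT(x_{k-j})+t\mathbf 1 ,
$$
which is the claim. ∎

### B.7 Proof of Lemma 6.2

We use the two kernel norms
$$
\|u\|_*:=\sup_j(1+|j|)^2|u_j|,\qquad |u|_6:=\sum_j(1+|j|)^6|u_j| .
$$
The second is submultiplicative and dominates the first. Also $\|u\|_1\le\frac52\|u\|_*$. In the convolution sum for the $k$th coefficient of $uv$, one of the two indices has modulus at least $|k|/2$. Hence
$$
\|uv\|_*\le4\big(\|u\|_1\|v\|_*+\|u\|_*\|v\|_1\big)\le20\|u\|_*\|v\|_*. \tag{B.6}
$$
Fix $\epsilon_0=10^{-6}$ and require $c_0\le\epsilon_0/6$. Step 4 will decrease $c_0$ further. Throughout, $C$ denotes an absolute constant.

**Step 1: factoring $H$.** Let $K=\lceil\epsilon_0/b\rceil$, and put
$$
E:=K\sum_{m\ge2}\ell_m^-(z^m-1),\qquad
\Psi:=\epsilon_0(z-1)-E,\qquad W:=e^{\Psi/K},\qquad Y:=W^K=e^\Psi .
$$
By (6.1), $H=ZW$, where
$$
Z=z\exp\Big((b-\epsilon_0/K)(z-1)+\sum_{m\ge2}\ell_m^+(z^m-1)\Big)
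$$
has nonnegative coefficients that sum to one. Since $Kb\le\epsilon_0+b\le3$, condition (6.2) gives
$$
K\sum_{m\ge2}m^6\ell_m^-\le3c_0\le\epsilon_0/2.
$$
Hence $|E|_6\le195c_0$ and $|\Psi|_6\le100\epsilon_0$. It follows that
$$
\|W^j-1\|_*\le e^{100\epsilon_0}-1\le10^{-3}\qquad(0\le j\le K). \tag{B.7}
$$
Let $\psi(\theta)=\Psi(e^{\mathrm i\theta})$. Using $1-\cos m\theta\le m^2(1-\cos\theta)$, we obtain, for $|\theta|\le\pi$,
$$
\operatorname{Re}\psi(\theta)\le-\tfrac{\epsilon_0}2(1-\cos\theta)\le-\epsilon_0\theta^2/\pi^2,
\qquad |\psi'|,|\psi''|\le1. \tag{B.8}
$$

**Step 2: matching moments.** Let $B\ge6$ be an integer. Let $L_0,\dots,L_5$ be the Lagrange basis polynomials for the nodes $0,\dots,5$. Define
$$
J:=\sum_{m>B}Y_m\Big(z^m-\sum_{l=0}^5L_l(m)z^l\Big),\qquad M:=Y-J .
$$
Then $\sum_mJ_mm^q=0$ for $q=0,\dots,5$. The kernel $M$ is supported on $\{0,\dots,B\}$, and $M(1)=1$. Moreover,
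$$
|J|_6\le C\sum_{m>B}(1+m)^6|Y_m|. \tag{B.9}
$$

**Step 3: the remainder is summable under bounded drift.** We claim that, for integers $t\ge0$ and $0\le y\le B(t+1)$,
$$
\|z^{-y}Y^tJ\|_*\le CB^2|J|_6\,(t+1)^{-3/2}. \tag{B.10}
$$
On the unit circle, this kernel equals $f=u\hat J$, where $u(\theta)=e^{-\mathrm iy\theta+t\psi(\theta)}$ and $\hat J(\theta)=J(e^{\mathrm i\theta})$. The vanishing moments and Taylor's theorem give $|\hat J^{(q)}(\theta)|\le|J|_6|\theta|^{6-q}$ for $q=0,1,2$. By (B.8),
$$
|u|\le e^{-\epsilon_0t\theta^2/\pi^2},\qquad |u'|\le2B(t+1)|u|,\qquad |u''|\le5B^2(t+1)^2|u| .
$$
Integrating by parts twice in the Fourier coefficients of $f$ gives
$$
\begin{aligned}
\|z^{-y}Y^tJ\|_*&\le\frac1\pi\int_{-\pi}^\pi(|f|+|f''|)\,d\theta\\
&\le CB^2|J|_6\int_{-\pi}^\pi\big[(t+1)^2\theta^6+(t+1)|\theta|^5+\theta^4\big]e^{-\epsilon_0t\theta^2/\pi^2}\,d\theta .
\end{aligned}
$$
The three terms of the last integral are $O((t+1)^{-3/2})$, $O((t+1)^{-2})$, and $O((t+1)^{-5/2})$. This proves (B.10).

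Let $\Xi$ consist of all finite sums
$$
\xi=\sum_{t=0}^{t_0-1}z^{-y_t}Y^tJ,\qquad t_0\ge0,\quad y_t\in\{0,\dots,B(t+1)\},
$$
including the empty sum $0$. By (B.10), every $\xi\in\Xi$ satisfies $\|\xi\|_*\le C_*B^2|J|_6$ for an absolute constant $C_*$. The set $\Xi$ is closed under the maps
$$
\xi\longmapsto\xi^{(l)}:=z^{-l}(J+Y\xi),\qquad l=0,\dots,B .
$$

**Step 4: choosing $B$ and $c_0$.** The kernels $Y$, $J$, and $M$ depend only on $B$ and $E$. For $E=0$, we have $Y_m=e^{-\epsilon_0}\epsilon_0^m/m!>0$, and (B.9) gives $B^2|J|_6\to0$ as $B\to\infty$. In this case $M_l=Y_l$ for $6\le l\le B$, and $M_l\to Y_l$ for $l\le5$. We can therefore fix an absolute $B$ such that, for $E=0$,
$$
C_*B^2|J|_6<10^{-3},\qquad M_0,\dots,M_B>0. \tag{B.11}
$$
For this $B$, the kernels $J$ and $M$ depend continuously on $E$ in the norm $|\cdot|_6$. Choose $c_0$ so small that (B.11) holds whenever $|E|_6\le195c_0$.

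**Step 5: the family.** Define
$$
\mathcal G:=\{W^j(1+\xi)g^\circ:\ 0\le j<K,\ \xi\in\Xi\}.
$$
This set contains $g^\circ$. By (B.6), (B.7), and (B.11), each member has the form $g=g^\circ+\chi g^\circ$ with
$$
\|\chi\|_*\le2\cdot10^{-3}+20\cdot10^{-6}<1/160.
$$
Since $\|g^\circ\|_*\le2$, we get $\|\chi g^\circ\|_*\le1/4$. For $k\ne0$, we have $g_k^\circ\le-\frac14(1+|k|)^{-2}$, and hence $g_k\le0$. Also $g(1)=0$. Thus $\mathcal G$ is a bounded set of multipliers.

Let $g=W^j(1+\xi)g^\circ$. If $j<K-1$, then $Wg\in\mathcal G$. If $j=K-1$, then $Y=M+J$ and $M(1)=1$ give
$$
Wg=(M+J+Y\xi)g^\circ=\sum_{l=0}^BM_l\,z^l\,(1+\xi^{(l)})g^\circ .
$$
In both cases, $Wg$ is a convex combination of shifts of members of $\mathcal G$. The same is then true of $Hg=Z(Wg)$. ∎

### B.8 Proof of Proposition 6.1

Let $x,d$ be bounded signals satisfying (A.1). Put $S=\sup_{g\in\mathcal G}\operatorname{top}(gx)$ and $\Gamma=\sup_{g\in\mathcal G}\|g\|_1$. Both are finite. For $g\in\mathcal G$, we have
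$$
gx=\tau(Hg)T(x)+gd.
$$
The functional $\operatorname{top}$ is sublinear and shift-invariant. Lemmas 6.2 and 6.1 therefore give $S\le\tau S+\Gamma\|d\|$. Hence
$$
\operatorname{top}(g^\circ x)\le S\le\frac{\Gamma\|d\|}{1-\gamma}.
$$
Lemma A.4 now verifies the hypothesis of Lemma A.3, which gives the conclusion. ∎

### B.9 Proof of Theorem 6.1

Let $\Sigma(\alpha,\eta)$ be the left side of (6.2). The series converges locally uniformly, so $\Sigma$ is continuous. For $\eta\le\eta_{\rm JSR}$, both roots are nonnegative and $\Sigma=0$. For larger $\eta$, both have modulus $\sqrt\eta$. Thus, for all $\eta\le1/4$,
$$
\Sigma\le2\sum_{m\ge2}m^5\eta^{m/2}\le C_1\eta,\qquad C_1:=2\sum_{m\ge2}m^52^{2-m}.
$$
Let $\eta_-$ be the supremum of the numbers $\bar\eta<1$ such that (6.2) holds on $[0,\bar\eta]$. Continuity gives $\eta_->\eta_{\rm JSR}$. Since $b\ge1-\alpha$, we also have $\eta_-\ge c(1-\alpha)$ with $c=\min\{1/4,c_0/C_1\}$. Proposition 6.1 proves part 1.

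For part 2, let $\mathcal A^\star(s)$ be the set of optimal actions at $s$. Near the origin, $T$ agrees with
$$
T_0(x):=P\Big(\max_{a\in\mathcal A^\star(s)}x(s,a)\Big)_s ,
$$
which is admissible and positively homogeneous. By part 1, the error eventually satisfies (3.2) with $T_0$ in place of $T$.

Take $r\in(\rho(C_\eta^-),1)$. The sequence $r^{-k}x_k$ eventually satisfies (3.2) with the map $T_0$ and the parameters
$$
\eta'=\frac\eta{r^2},\qquad \alpha'=1-\frac br+\frac\eta{r^2},\qquad \gamma'=\frac{\alpha\gamma}{r\alpha'} .
$$
As $\gamma\to1$, we have $\rho(C_\eta^-)\to1$, so $(\alpha',\eta')\to(\alpha,\eta)$ uniformly in $r$. Hence, for $\gamma$ above some $\gamma_1(\alpha,\eta)$, the pair $(\alpha',\eta')$ lies in $(0,1)^2$ and satisfies (6.2). Since $r>\rho(C_\eta^-)$, we have $r^2-(b+\alpha\gamma)r+\eta>0$, which means $\gamma'<1$.

Proposition 6.1 gives $r^{-k}x_k\to0$. Letting $r$ decrease to $\rho(C_\eta^-)$ proves the first inequality. The second follows from (3.1), after increasing $\gamma_1$ if necessary.

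For the initial error $(\mathbf 1,\mathbf 1)$, the recursion is governed by $C_\eta^-$. Its eigenvalues are distinct for $\gamma$ close to one, and $(1,1)^\top$ is not an eigenvector. The dominant eigenvalue therefore occurs in the trajectory, and equality holds. ∎

### B.10 Proof of Proposition 7.1

For $\alpha=1$ and $\eta<1/2$,
$$
H=\frac z{1-\eta z(1-z)}=z\big(1+\eta z(1-z)+\Delta\big),\qquad
\|\Delta\|_1\le\epsilon:=\frac{4\eta^2}{1-2\eta}.
$$
Hence $\|H\|_1=1+2\eta+O(\eta^2)$. Minimizing (B.3) over $v$ gives $\|H\|_{\mathbb T}^{-2}=1-\eta(3-\eta)^2/4$, so $\|H\|_{\mathbb T}=1+\frac98\eta+O(\eta^2)$. Parts 1 and 3 follow from Propositions 4.1 and 4.2.

For part 2, let $x,d$ be bounded signals satisfying (A.1), and put $s_j=\|(1-z^j)x\|$ for $j=1,2$. Nonexpansiveness gives $\|(1-z^j)T(x)\|\le s_j$. We use the identities
$$
\begin{aligned}
(1-z)\big(1+\eta z(1-z)\big)&=(1-\eta-\eta z^2)(1-z)+\eta(1-z^2),\\
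(1-z^2)\big(1+\eta z(1-z)\big)&=(1-z^2)+\eta(z-z^3)(1-z).
\end{aligned}
$$
They yield
$$
s_1\le\gamma\big((1+\epsilon)s_1+\eta s_2\big)+2\|d\|,\qquad
s_2\le\gamma\big((1+\epsilon)s_2+2\eta s_1\big)+2\|d\| .
$$
Thus $S=\sqrt2s_1+s_2$ satisfies $S\le\gamma(1+\sqrt2\eta+\epsilon)S+5\|d\|$. For $t<1/\sqrt2$ and $\gamma$ close to one, the coefficient of $S$ on the right is less than one. Hence $s_1\le C\|d\|$ with $C$ depending only on $t$ and $\gamma$, and Lemma A.3 gives convergence. ∎
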